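# Can a hidden ferromagnet pass for a fair coin?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ coin flips are biased by the spins of an unobserved Ising ferromagnet in zero field, on any graph and at any temperature. I prove that the pair correlations of the flips determine their total variation distance from a fair coin, up to universal constants. They also determine the expected log-likelihood ratio, up to a factor logarithmic in the largest eigenvalue of the correlation matrix. A linear filter explains as much variance as the Bayesian filter, up to the same factor. The logarithm is absent when all spins are seen without noise. It is also absent from the evidence per flip for the critical nearest-neighbor model on $\mathbb Z^d$, $d\ge2$, with a bias of uniform strength. When that strength is unknown and has a flat prior, I find the optimal total error probability within a factor $\ln N$. In two dimensions it decays as $N^{-7/16}$, up to that factor.

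---

How random a sequence looks depends on what else it might have been. Bialek [1] made this quantitative for a coin whose bias drifts as a Gaussian process. Expanding in the strength of the bias, he found that one quadratic statistic carries the evidence and that a linear filter tracks the bias. He also found that an observer who is unsure of the strength misjudges a fair coin with probability roughly $N^{-1/4}$. A similar reliance on pairs is common in the study of neural populations [2], although perturbation theory can be a poor guide to large systems [3]. For non-Gaussian biases such reasoning can fail outright. Harris and Keane [4] proposed a sum-of-squares criterion for detecting a bias that acts at hidden renewal times, and Levin, Pemantle and Peres [5] showed that it misses some biases which can be detected with certainty.

Here I show that pairs are enough when the hidden variables form a ferromagnet in zero field. This class includes symmetric two-state Markov biases with positive correlation, ordered phases, and critical points far from Gaussian. The closest earlier results I know are for special geometries or fully visible spins. On trees, linear statistics reach the threshold for reconstructing the root, and the information about the root is bounded by a sum over pairs [6]. Independence tests for visible Ising models are studied in [7]. In the critical planar model, a random field is known to matter at strength $L^{-7/8}$ in a box of side $L$ [8], the same scale that appears in Theorem 5. Theorems 1–3 need no assumption on geometry or temperature.

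Take a finite collection of spins $s_x=\pm1$ with

$$
P(s)\propto\exp\Big(\sum_{x<y}J_{xy}s_xs_y\Big),\qquad J_{xy}\ge0 .
$$

Label any $N$ of the sites $1,\dots,N$. Given $s$, the flips $\sigma_n=\pm1$ are independent, with means $\theta_ns_n$, where $0\le\theta_n\le\theta\le1$. In the language of [1], flip $n$ feels a field of size $\operatorname{artanh}\theta_n$ whose sign is set by $s_n$. Only the flips are observed.

Write $P$ for their law, $\langle\cdot\rangle$ for averages under it, and $P_0$ for the fair coin. Define

$$
X_{ij}=\langle\sigma_i\sigma_j\rangle\quad(i\ne j),\qquad X_{ii}=0 .
$$

Let $x_k\ge-1$ be the eigenvalues of $X$, with $\|X\|=\max_k|x_k|$ and $\|X\|_2^2=\sum_kx_k^2$. The mean evidence against fairness is

$$
D=D(P\|P_0)=\big\langle\ln(P/P_0)\big\rangle ,
$$

which is $N\ln2$ minus the entropy of the flips.

The Bayesian estimate of the current bias is $m_n=\mathbb E[\sigma_n\mid\sigma_1,\dots,\sigma_{n-1}]$. Let $R_n$ be the variance of the best linear predictor of $\sigma_n$ from the same flips. The total variances explained by the two filters are

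$$
V_{\rm Bayes}=\sum_n\langle m_n^2\rangle,\qquad V_{\rm lin}=\sum_nR_n .
$$

**Theorem 1.** *For every ferromagnet in zero field and all $\theta_n\le\theta\le1$,*

$$
\frac18\sum_k\frac{x_k^2}{1+|x_k|}\le V_{\rm lin}\le V_{\rm Bayes}\le2D\le6\sum_k|x_k|\ln(1+|x_k|). \tag{1}
$$

*The two ends differ by a factor of at most $48[1+\ln(1+\|X\|)]$. Moreover,*

$$
\frac{1-\theta^2}{1+\|X\|}\cdot\frac{\|X\|_2^2}{2}\le V_{\rm lin}\le2D\le(1+\theta^2)\frac{\|X\|_2^2}{2}. \tag{2}
$$

When $\theta$ and $\|X\|$ are small, Eq. (2) gives $D\simeq\|X\|_2^2/4$, uniformly in $N$. Apart from the omitted diagonal terms, this is the perturbative value in [1]. Equation (1) continues to hold where no expansion is available.

The proofs use two known correlation inequalities. Both apply to the flips, because $(s,\sigma)$ is itself a ferromagnet: attach $\sigma_n$ to $s_n$ with coupling $\operatorname{artanh}\theta_n$, or identify the two if $\theta_n=1$.

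The first is due to Ding, Song and Sun [9]. In a finite ferromagnet, let $g$ be any external field and let $h\ge0$ be another. Infinite values are allowed, provided $g$ and $h$ are not both infinite at one site. Then every spin satisfies

$$
\langle s_o\rangle_{g+h}-\langle s_o\rangle_{g-h}\le\langle s_o\rangle_h-\langle s_o\rangle_{-h}.
$$

Let $g$ fix the flips in a set $T$, and let $h$ fix one more flip $j$. For distinct $i,j\notin T$ and all values of $\sigma_T$, this gives

$$
0\le\tfrac12\big(\mathbb E[\sigma_i\mid\sigma_T,\sigma_j=1]-\mathbb E[\sigma_i\mid\sigma_T,\sigma_j=-1]\big)\le X_{ij}. \tag{3}
$$

The lower bound is the FKG inequality [10].

The second is the Gaussian inequality [11], in which indices may repeat:

$$
0\le\langle\sigma_{i_1}\cdots\sigma_{i_{2k}}\rangle\le\sum_{\text{pairings}}\ \prod_{\text{pairs }\{a,b\}}\langle\sigma_{i_a}\sigma_{i_b}\rangle . \tag{4}
$$

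Odd moments vanish by symmetry.

*Proof of Theorem 1.* The entropy deficit of one flip with mean $m$ is $\psi(m)=\sum_{k\ge1}m^{2k}/[2k(2k-1)]$. The mean of a flip conditional on any other flips is at most $\theta$ in absolute value. On that range,

$$
\frac{m^2}2\le\psi(m)\le\kappa m^2,\qquad \kappa=\min\Big\{\ln2,\frac{1+\theta^2}2\Big\}.
$$

The chain rule gives $D=\sum_n\langle\psi(m_n)\rangle$, and hence $V_{\rm lin}\le V_{\rm Bayes}\le2D$.

For the lower bounds, first let $\theta<1$. Gram–Schmidt orthogonalization gives $\det(I+X)=\prod_n(1-R_n)$. Since $R_n\le\theta^2$ and $\operatorname{Tr}X=0$,

$$
V_{\rm lin}\ge(1-\theta^2)\sum_k[x_k-\ln(1+x_k)]\ge(1-\theta^2)\sum_k\frac{x_k^2}{2(1+|x_k|)}. \tag{5}
$$

This proves the lower bound in (2), which is trivial for $\theta=1$.

For general $\theta$, pass each flip through independent noise so that $\mathbb E[\tilde\sigma_n\mid\sigma]=\sigma_n/\sqrt2$. The new flips have matrix $X/2$ and squared strength at most $1/2$. Also $\tilde R_n\le R_n/2$. Indeed, conditioning a linear function of the earlier $\tilde\sigma_j$ on $\sigma$ leaves it linear, preserves its covariance with $\sigma_n$, and does not increase its variance. Applying (5) to $\tilde\sigma$ gives the lower bound in (1). So far ferromagnetism has played no part.

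For the upper bounds, reveal the flips in random order. This step and the covariance estimate below follow the pinning method [12]. Positivity was used to control squared covariances in the random-field Ising model [13], and the inequality of [9] was used to bound covariances under random fields in [14]. The point here is to combine an entrywise bound with a spectral bound on the same matrix.

Give the flips independent uniform labels in $[0,1]$, and let $S_p$ be the set with labels below $p$. From now on $\mathbb E$ also averages over the labels. Put

$$
q(p)=\sum_i\mathbb E\Big[\mathbb E[\sigma_i\mid\sigma_{S_p\setminus\{i\}}]^2\Big].
$$

This is a polynomial in $p$, with $q(0)=0$. The chain rule in the order of the labels gives

$$
D\le\kappa\int_0^1q(p)\,dp=\kappa\int_0^1(1-p)\,q'(p)\,dp .
$$

Differentiating the probability of including each $j$, we find

$$
q'(p)=\sum_{i\ne j}\mathbb E\Big[\mathbb E[\sigma_i\mid\sigma_T,\sigma_j]^2-\mathbb E[\sigma_i\mid\sigma_T]^2\Big],\qquad T=S_p\setminus\{i,j\}.
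$$

Given $\sigma_T$, the first conditional mean is affine in $\sigma_j$. Its slope $r$ lies in $[0,X_{ij}]$, by (3). The conditional average of the bracket is therefore

$$
r^2\operatorname{Var}(\sigma_j\mid\sigma_T)=r\operatorname{Cov}(\sigma_i,\sigma_j\mid\sigma_T)\le X_{ij}\operatorname{Cov}(\sigma_i,\sigma_j\mid\sigma_T).
$$

Define a symmetric matrix $W=W(p)$ by $W_{ii}=0$ and $W_{ij}=\mathbb E\operatorname{Cov}(\sigma_i,\sigma_j\mid\sigma_T)$. We have shown that

$$
0\le W_{ij}\le X_{ij},\qquad D\le\kappa\int_0^1(1-p)\operatorname{Tr}(XW)\,dp. \tag{6}
$$

Next let $A=\mathbb E\operatorname{Cov}(\sigma\mid S_p,\sigma_{S_p})$. Its off-diagonal entries are $(1-p)^2W_{ij}$, and its diagonal entries lie in $[0,1-p]$. For any vector $v$, the estimate $p^{-1}\sum_{j\in S_p}v_jv_j^{0}\sigma_j$ of $v\cdot\sigma$, where $v_j^0=1$, has mean square error $(1-p)|v|^2/p$. The conditional mean does at least as well, so $0\preceq A\preceq\frac{1-p}{p}I$. Removing the diagonal gives

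$$
\|W\|\le\frac1{p(1-p)}. \tag{7}
$$

Let $w_k$ be the diagonal entries of $W$ in an orthonormal eigenbasis of $X$. The entrywise bound in (6) implies $\operatorname{Tr}W^2\le\operatorname{Tr}(XW)$. Using (7) in the last step,

$$
\operatorname{Tr}(XW)\le2\operatorname{Tr}(XW)-\operatorname{Tr}W^2\le\sum_k(2x_kw_k-w_k^2)\le\sum_k\min\Big\{x_k^2,\frac{2|x_k|}{p(1-p)}\Big\}.
$$

Insert this in (6). Keeping only $x_k^2$ gives $2D\le\kappa\|X\|_2^2$, which completes (2). To complete (1), use

$$
\int_0^1\min\Big\{x^2,\frac{2|x|}p\Big\}dp\le\int_0^1\frac{4x^2\,dp}{2+p|x|}=4|x|\ln(1+|x|/2)
$$

and $8\ln2<6$. The ratio of the two ends follows from $(1+1/y)\ln(1+y)\le1+\ln(1+y)$. ∎

Positive dependence alone would not give this result. Let all $N$ flips share one random sign with probability $N^{-2}$, and let them be fair and independent otherwise. This law satisfies the FKG lattice condition. Yet $\|X\|_2^2\le N^{-2}$, while $D$ is of order $N^{-1}$.

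When nothing is hidden, a different argument removes the logarithm. The entropy deficit of the ferromagnet is then fixed, up to constants, by the spectrum of its two-point function.

**Theorem 2.** *If every spin of a zero-field ferromagnet is observed, with $\theta_n=1$, then*

$$
\frac{\Phi}{16}\le D\le10^3\,\Phi,\qquad \Phi=\sum_k\frac{x_k^2}{1+|x_k|}.
$$

*Proof.* The lower bound is contained in (1). For the upper bound, let $Q$ be any law on the flips with $\mathbb E_Q\sigma_i\sigma_j\ge X_{ij}$ for all $i\ne j$. Since $\ln(P/P_0)$ is a constant plus a quadratic form with nonnegative coefficients,

$$
D\le\mathbb E_Q\ln(P/P_0)\le D(Q\|P_0).
$$

This is the maximum entropy principle with inequality constraints [15]. I construct $Q$ from the signs of a Gaussian vector, a device used for approximate maximum entropy in [16].

Split $X=X'+X''$ spectrally, with $X'$ holding the eigenvalues of size at most $1/8$. Let $|X''|$ denote the matrix absolute value, and define $u_i\ge0$ by

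$$
u_i^2=|X''|_{ii}+(X'^2)_{ii}.
$$

Then $\|X'\|_2^2\le|u|^2\le9\Phi$. Because $x_k\ge-1$, we have $|X|\preceq X+2I$, and so $|X''|_{ii}\le2$. Cauchy–Schwarz gives $(X''_{ij})^2\le|X''|_{ii}|X''|_{jj}$, and also $|X'_{ij}|\le u_j$. Hence

$$
X_{ij}\le X'_{ij}+u_iu_j,\qquad X_{ij}\le3u_j. \tag{8}
$$

Call a site light if $u_i\le1/10$ and heavy otherwise. Let $G$ be a centered Gaussian vector with covariance $I+4X'$, and let $\zeta$ be an independent standard Gaussian. Under $Q$, heavy flips equal $\operatorname{sign}\zeta$ and light flips equal $\operatorname{sign}(G_i+7u_i\zeta)$. Each of the latter Gaussians has variance at most $2$.

Centered Gaussians with correlation $\rho\ge0$ have signs with correlation $(2/\pi)\arcsin\rho\ge2\rho/\pi$. By (8), a light pair has $\rho\ge2X_{ij}$. A heavy $i$ and a light $j$ have $\rho\ge7u_j/\sqrt2$. Two heavy flips always agree. In all three cases $\mathbb E_Q\sigma_i\sigma_j\ge X_{ij}$.

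There are at most $100|u|^2$ heavy flips, and each adds at most $\ln2$ to the divergence. Let $Y$ be the restriction of $4X'$ to the light sites, so that $\|Y\|\le1/2$. Taking signs cannot increase divergence, and adding a positive rank-one term cannot decrease the determinant of the covariance. The light flips therefore contribute at most

$$
\tfrac12\big[\operatorname{Tr}Y-\ln\det(I+Y)\big]+\tfrac{49}2|u|^2\le8\|X'\|_2^2+\tfrac{49}2|u|^2 .
$$

Altogether $D(Q\|P_0)\le102|u|^2\le10^3\Phi$. ∎

Mean evidence does not by itself say how often a decision is right. That is governed by the total variation distance $\Delta$ between $P$ and $P_0$: at even prior odds, the optimal error probability is $(1-\Delta)/2$. Hidden spins and noise are allowed again.

**Theorem 3.** *For every ferromagnet in zero field and all $\theta_n$,*

$$
10^{-3}\min\{1,\|X\|_2\}\le\Delta\le\tfrac12\|X\|_2,\qquad 1-\Delta\le\frac{16(1+\|X\|)^2}{\|X\|_2^2}. \tag{9}
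$$

*Suppose that every finite marginal of an infinite sequence of flips is a limit of such laws. Its law is absolutely continuous with respect to the fair coin if and only if $\sum_{i\ne j}X_{ij}^2<\infty$.*

For a common strength $\theta_n=\theta>0$, the last criterion does not depend on $\theta$. Thus the loss of absolute continuity at a positive threshold, found in [5], cannot occur here.

*Proof.* The bound $\Delta\le\|X\|_2/2$ follows from (2) and Pinsker's inequality.

For the lower bound, added noise rescales $X$ and cannot increase $\Delta$. We may therefore reduce $\|X\|_2$ to $\epsilon=\min\{\|X\|_2,1/20\}$. Expand

$$
\frac{P}{P_0}=\sum_S\Big\langle\prod_{i\in S}\sigma_i\Big\rangle\prod_{i\in S}\sigma_i=1+Z_2+Z_{\ge4},\qquad Z_2=\tfrac12\sigma^{\mathsf T}X\sigma .
$$

By (4), and Cauchy–Schwarz over the $(2k-1)!!$ pairings,

$$
\mathbb E_0Z_{\ge4}^2\le\sum_{k\ge2}(2k-1)!!\,\frac{(\epsilon^2/2)^k}{k!}\le\frac{3\epsilon^4}{8(1-\epsilon^2)}.
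$$

Bonami's inequality [17] gives $\mathbb E_0Z_2^4\le81(\mathbb E_0Z_2^2)^2$. Hölder's inequality then gives $\mathbb E_0|Z_2|\ge\epsilon/(9\sqrt2)$. Thus

$$
2\Delta\ge\frac{\epsilon}{9\sqrt2}-0.62\,\epsilon^2\ge0.04\,\epsilon ,
$$

as required.

For any symmetric $M$ with nonnegative entries, (4) with $k=2$ gives

$$
\operatorname{Var}(\sigma^{\mathsf T}M\sigma)\le2\operatorname{Tr}\big[(M(I+X))^2\big]\le2\|M(I+X)\|_2^2. \tag{10}
$$

The statistic $\sigma^{\mathsf T}X\sigma$ has mean $0$ and variance $2\|X\|_2^2$ under $P_0$. Under $P$ its mean is $\|X\|_2^2$. Placing a threshold halfway and applying Chebyshev's inequality completes (9).

For an infinite sequence, square summability bounds the divergences of all finite marginals, by (2). Their densities are then uniformly integrable, so $P\ll P_0$.

Conversely, suppose $P\ll P_0$. By reverse martingale convergence and Kolmogorov's zero–one law, the distance between the two laws of $(\sigma_n)_{n>n_0}$ tends to zero as $n_0\to\infty$. By (9), for some $n_0$ we have $\sum_{i,j>n_0}X_{ij}^2\le1$. Fix $i\le n_0$, and let $v_j=X_{ij}$ on any finite set of indices $j>n_0$. Then

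$$
|v|^2=\langle\sigma_i\,v\cdot\sigma\rangle\le\langle(v\cdot\sigma)^2\rangle^{1/2}\le\sqrt2\,|v|.
$$

So the remaining $n_0$ rows are square summable too. ∎

At a critical point, the sum of squared correlations that serves as the correlation time in [1] can diverge. Consider the nearest-neighbor Ising model on $\mathbb Z^d$, $d\ge2$, at its critical coupling $\beta_c$, in the infinite-volume free state. Put one coin of strength $\theta$ at each site of the box $|y|\le L$, where $|y|$ is the maximum norm and $N=(2L+1)^d$. Inequalities (1)–(7), (9) and (10) pass to this limit. Write

$$
C(y)=\langle s_0s_y\rangle,\qquad\chi_\ell=\sum_{|y|\le\ell}C(y),\qquad B_\ell=\sum_{0<|y|\le\ell}C(y)^2 .
$$

Below, $c$ and $K$ are positive constants that depend only on $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

I use the following known facts.

- In every dimension considered, $\chi_\infty=\infty$ [18].
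- For $d=2$, $C(y)\asymp|y|^{-1/4}$ when $y\ne0$ [19].
- For $d\ge3$, $C(y)\le C(x)$ whenever $|y|\ge d|x|$ [20].
- For $d\ge3$, $\chi_r/r^2\le K\chi_\ell/\ell^2$ whenever $r\ge\ell\ge1$ [21].

The third fact gives $C(y)\le K\chi_{|y|}/|y|^d$. Since $d-2\ge d/8$ for $d\ge3$, in all dimensions $d\ge2$ we have

$$
C(y)\le K\frac{\chi_\ell}{\ell^d}\Big(\frac{\ell}{|y|}\Big)^{d/8},\qquad|y|\ge\ell\ge1. \tag{11}
$$

Put $a_\ell=\chi_\ell^2/\ell^d$. Cauchy–Schwarz and $B_1>0$ give $a_\ell\le KB_\ell$. Summing (11) and its square then shows, for $r\ge\ell\ge1$, that

$$
\chi_{2\ell}\le K\chi_\ell,\qquad B_r\le B_\ell+Ka_\ell(r/\ell)^{3d/4}\le KB_\ell(r/\ell)^{3d/4}. \tag{12}
$$

The evidence per flip, $k(\theta)=\lim_{L\to\infty}D/N$, exists by subadditivity of entropy. Let $\xi$ be the least positive integer with $\theta^2\chi_\xi\ge1$.

**Theorem 4.** *For the critical model in every $d\ge2$ and all $0<\theta\le1$,*

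$$
k(\theta)\asymp\theta^4B_\xi .
$$

*For $d\ge4$, $k(\theta)=(\tfrac14+o(1))\,\theta^4B_\xi$ as $\theta\to0$.*

The perturbative formula therefore has the right order once it is cut off at the length $\xi$. For $d=2$ this gives $k(\theta)\asymp\theta^{16/7}$. For $d=3$ the theorem does not assume that critical exponents exist.

*Proof.* In $\operatorname{Tr}(XW)$, use $W_{ij}\le X_{ij}$ for pairs within distance $r$. For the other pairs use $\sum_{ij}W_{ij}\le N\|W\|$ and (7). This gives

$$
\frac{\operatorname{Tr}(XW)}N\le\theta^4B_r+\frac{\theta^2\sup_{|y|>r}C(y)}{p(1-p)}.
$$

Choose $r=\xi p^{-1/d}$. By (11), (12) and $\theta^2\chi_\xi\ge1$, the right side is at most

$$
\theta^4B_\xi+K\theta^4a_\xi\Big(p^{-3/4}+\frac{p^{-7/8}}{1-p}\Big).
$$

Equation (6) now yields

$$
k(\theta)\le\kappa\theta^4\big(B_\xi/2+Ka_\xi\big)\le K\theta^4B_\xi. \tag{13}
$$

For a lower bound, order the sites lexicographically. At a site $n$ farther than $\ell$ from the boundary, let $Y=\sum_jX_{nj}\sigma_j$, summed over earlier sites within distance $\ell$. Then

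$$
\langle\sigma_nY\rangle=\tfrac12\theta^4B_\ell,\qquad\langle Y^2\rangle\le(1+\theta^2\chi_{2\ell})\,\tfrac12\theta^4B_\ell ,
$$

where the second bound uses the row sums of the covariance. Since $R_n\ge\langle\sigma_nY\rangle^2/\langle Y^2\rangle$ and $2D\ge V_{\rm lin}$,

$$
k(\theta)\ge\frac{\theta^4B_\ell}{4(1+\theta^2\chi_{2\ell})}. \tag{14}
$$

The minimality of $\xi$ and (12) give $\theta^2\chi_{2\xi}\le K$. Taking $\ell=\xi$ proves the first claim.

Now let $d\ge4$. I claim that $a_\ell=o(B_\ell)$. Since $\chi_\ell\le K\ell^2$, the numbers $a_\ell$ are bounded, which suffices if $B_\infty=\infty$. If $B_\infty<\infty$, then for fixed $r<\ell$,

$$
\chi_\ell\le\chi_r+(2\ell+1)^{d/2}(B_\infty-B_r)^{1/2},
$$

and it follows that $a_\ell\to0$. As $\theta\to0$ we have $\xi\to\infty$ and $\kappa\to1/2$, so (13) gives the sharp upper bound.

Finally fix $\delta\in(0,1)$, and let $\ell$ be the least positive integer with $\theta^2\chi_\ell\ge\delta$. As $\theta\to0$, we have $\ell\to\infty$ and $\theta^2\chi_{2\ell}\le K\delta$. By (11),

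$$
0\le B_\xi-B_\ell\le K\chi_\xi\chi_\ell/\ell^d\le Ka_\ell/\delta=o(B_\ell).
$$

Insert this in (14), and then let $\delta\to0$. ∎

We can now return to the observer who does not know how strong the bias is. With probability $1/2$ the coins are fair. Otherwise they follow the critical model, with $\theta$ drawn uniformly from $[0,1]$. Let $\mathcal E_N$ be the smallest achievable probability of deciding wrongly, counting both kinds of error.

**Theorem 5.** *For the critical model in every $d\ge2$ and all large $L$,*

$$
c\,\theta_*\le\mathcal E_N\le K\theta_*\ln N,\qquad\theta_*=(NB_L)^{-1/4}.
$$

*Proof.* By (12),

$$
\|X\|_2^2\le\theta^4NB_{2L}\le K(\theta/\theta_*)^4 .
$$

For $\theta\le c\theta_*$, Theorem 3 shows that the false alarm and miss probabilities of any rule sum to at least $1/2$. Integrating over these $\theta$ proves the lower bound.

For the upper bound, I construct a rule from quadratic statistics. For each integer $1\le\ell\le L$, let $M^\ell_{ij}=C(i-j)$ if $0<|i-j|\le\ell$, and zero otherwise. Then $\|M^\ell\|_2^2\asymp NB_\ell$ and $\|M^\ell\|\le\chi_\ell$. Define

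$$
z_\ell=\frac{\sigma^{\mathsf T}M^\ell\sigma}{\|M^\ell\|_2},\qquad U=\sum_{x\in3\mathbb Z^d,\ |x|<L}\sigma_x\sum_{y\sim x}\sigma_y ,
$$

where $y\sim x$ runs over nearest neighbors. Declare the coins biased if some $z_\ell>A_0\ln N$, or if $U>A_0\sqrt{N\ln N}$.

Under $P_0$, a centered quadratic polynomial of bounded variance exceeds $t$ with probability at most $Ke^{-ct}$ [17]. The terms of $U$ involve disjoint stars of sites, so they are independent, bounded and centered. For a large constant $A_0$, the false alarm probability is therefore at most $K/N$.

First consider $U$ under the biased model. Let $F_x=\sum_{y\sim x}s_y$. Given all spins and flips outside the star at $x$, the mean of its term is

$$
\theta^2\,\mathbb E[F_x\tanh(\beta_cF_x)\mid\text{outside}]\ge c\theta^2 .
$$

The inequality holds because the integrand is nonnegative, and all neighbors equal $+1$ with conditional probability at least $c$. By Azuma's inequality, $U$ misses with probability at most $1/N$ once $\theta^4N\ge K\ln N$.

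Put $H=A_1(\ln N)^2$, with $A_1$ a sufficiently large constant, and put $t=(\theta/\theta_*)^4$. The range $t<H$ has prior mass at most $K\theta_*\sqrt{\ln N}$. For $t\ge H$, let $v=\max\{H,t^{1/4}\}$, and take the least integer $\ell\ge1$ with $\theta^4NB_\ell\ge v$. Since $v\le t$, we have $\ell\le L$.

If $\ell=1$, the test based on $U$ already misses with probability at most $1/N$. Otherwise minimality and (12) give $B_\ell/B_L\le Kv/t$. The mean of $z_\ell$ is

$$
\theta^2\|M^\ell\|_2\ge c\sqrt v\ge2A_0\ln N .
$$

By (10), its variance is at most $4+4\chi_\ell^2\|X\|_2^2/\|M^\ell\|_2^2$. Chebyshev's inequality, the bound $a_\ell\le KB_\ell$, and (12) now bound the miss probability by

$$
\frac Kv+\frac{K\chi_\ell^2B_L}{NB_\ell^2}
\le\frac Kv+K\Big(\frac\ell L\Big)^d\frac{B_L}{B_\ell}
\le\frac Kv+K\Big(\frac{B_\ell}{B_L}\Big)^{1/3}
\le Kt^{-1/4}+K\Big(\frac Ht\Big)^{1/3}.
$$

The integral of this over $\theta_*H^{1/4}\le\theta\le1$ is at most $K\theta_*\ln N$. The terms of order $1/N$ are smaller, because $\theta_*\ge N^{-1/2}$. ∎

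For $d\ge4$, the estimates above give $C(y)\le K|y|^{2-d}$ and hence $B_L\le K\ln N$. The exponent $1/4$ of [1] therefore survives even at the critical point. In the plane $B_L\asymp N^{3/4}$, and

$$
cN^{-7/16}\le\mathcal E_N\le KN^{-7/16}\ln N .
$$

In three dimensions, suppose that $C(y)=|y|^{-1-\eta+o(1)}$ with $\eta<1/2$, as is expected but not proved. Then Theorems 4 and 5 give $k(\theta)=\theta^{6/(2-\eta)+o(1)}$ and $\mathcal E_N=N^{-(2-\eta)/6+o(1)}$.

Three questions remain unsettled here. I do not know whether the logarithm in (1) is ever necessary. When $\sum X_{ij}^2=\infty$, Theorem 3 rules out absolute continuity but does not in general prove mutual singularity. And the lower bound in Theorem 5 concerns the total error, so for false alarms alone, the quantity emphasized in [1], only the upper bound follows.

An exact Bayesian calculation for these models involves a sum over exponentially many hidden configurations. The results show that an observer in a ferromagnetic world gains little from doing it. Pair correlations say when evidence against a fair coin becomes available, and a weighted sum of past flips captures the predictable variance to within a logarithmic factor.

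---

[1] W Bialek, Should you believe that this coin is fair? arXiv:q-bio/0508044 (2005).

[2] E Schneidman, MJ Berry II, R Segev & W Bialek, *Nature* **440**, 1007–1012 (2006).

[3] Y Roudi, S Nirenberg & PE Latham, *PLoS Comput Biol* **5**, e1000380 (2009).

[4] M Harris & M Keane, *Probab Theory Relat Fields* **109**, 27–37 (1997).

[5] DA Levin, R Pemantle & Y Peres, *Ann Probab* **29**, 1637–1669 (2001); arXiv:math/0404098.

[6] W Evans, C Kenyon, Y Peres & LJ Schulman, *Ann Appl Probab* **10**, 410–433 (2000).

[7] C Daskalakis, N Dikkala & G Kamath, Testing Ising models, arXiv:1612.03147.

[8] F Caravenna, R Sun & N Zygouras, *J Eur Math Soc* **19**, 1–65 (2017).

[9] J Ding, J Song & R Sun, A new correlation inequality for Ising models with external fields, *Probab Theory Relat Fields* **186**, 477–492 (2023), Theorem 1.1.

[10] CM Fortuin, PW Kasteleyn & J Ginibre, *Commun Math Phys* **22**, 89–103 (1971).

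[11] CM Newman, *Z Wahrsch Verw Gebiete* **33**, 75–93 (1975). The case $k=2$ is due to JL Lebowitz, *Commun Math Phys* **35**, 87–92 (1974), and positivity to RB Griffiths, *J Math Phys* **8**, 478–483 (1967).

[12] A Montanari, *Eur Trans Telecommun* **19**, 385–403 (2008). For spectral versions see R Eldan, *Probab Theory Relat Fields* **176**, 737–755 (2020), and A El Alaoui & A Montanari, *IEEE Trans Inf Theory* **68**, 7423–7426 (2022).

[13] F Krzakala, F Ricci-Tersenghi & L Zdeborová, *Phys Rev Lett* **104**, 207208 (2010); S Chatterjee, *Commun Math Phys* **337**, 93–102 (2015).

[14] R Bauerschmidt & B Dagallier, *Commun Pure Appl Math* **77**, 2568–2576 (2024).

[15] See S Lauritzen, C Uhler & P Zwiernik, *Ann Statist* **49**, 1436–1459 (2021).

[16] Y Li & A Risteski, Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods, *Adv Neural Inf Process Syst* **29** (2016).

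[17] R O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[18] B Simon, *Commun Math Phys* **77**, 111–126 (1980).

[19] BM McCoy & TT Wu, *The Two-Dimensional Ising Model* (Harvard University Press, 1973); H Duminil-Copin, C Hongler & P Nolin, *Commun Pure Appl Math* **64**, 1165–1198 (2011).

[20] A Messager & S Miracle-Solé, *J Stat Phys* **17**, 245–262 (1977). For this form see Section 5 of [21].

[21] M Aizenman & H Duminil-Copin, *Ann Math* **194**, 163–235 (2021), Theorem 5.6 (the sliding-scale infrared bound).
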